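# Algebraic Lower Bounds for Linear-Quadratic Signature Control under Fractional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast controls that are linear in the level-$M$ signature of the noise can approach the optimal cost of a linear-quadratic problem. For additive fractional Brownian noise with Hurst index $H$, the optimality gap decays geometrically if $H=1/2$. For every other $H$, unless an explicit kernel vanishes, it lies between multiples of $M^{-\gamma(2\nu+2H+1)}$ and $M^{-2}$. The integer $\nu$ is read off the Riccati solution, and $\gamma$ equals $2$ for rational $H$ and $3$ for irrational $H$. For all but finitely many $H$, the lower bound is attained in the limit of many extra noise components that do not enter the state. For small rational $H$, it is attained in every fixed noise dimension $D>1/H$, using the part of the signature that needs no Lévy areas. The upper bound is the exact rate for words with at most one noise letter, except for at most $\nu$ further values of $H$. We also prove a lower bound for a scalar problem with multiplicative noise.

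## 1. Introduction

When the noise in a control problem has memory, the optimal control depends on its whole history. Path signatures encode this history in a generic way: one takes the control to be a linear functional of the signature up to some level $M$ and optimises over the coefficients [3]. The number of coefficients is exponential in $M$, so the speed of convergence matters.

Aqsha, Bank and Sánchez-Betancourt [2] developed this method for linear-quadratic (LQ) problems. For Brownian noise they prove convergence to the optimal cost, without a rate. They also run the scheme with fractional Brownian motion of Hurst index $H=1/4$, at control levels up to three, and observe a trend resembling the Brownian one. It is natural to ask how much of the Brownian behaviour a fractional version of their theorem can retain.

We show that the speed is lost for every $H\ne1/2$. Our starting point is self-similarity. After rescaling the path on $[0,t]$ to unit length, a control of level $M$ becomes a linear combination of the powers $t^{j+kH}$ with $j+k\le M$. Near the terminal time, such combinations cannot resolve scales finer than the reciprocal of the sum of the distinct exponents. This sum has order $M^2$ for rational $H$ and $M^3$ for irrational $H$. The optimal control, however, contains a prediction of the remaining noise, which is singular at the terminal time. The argument covers all words at once, although for $H\neq 1/2$ words of different degrees in the noise contribute to the same Wiener chaos in a complicated way.

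The dependence on the arithmetic of $H$ looks like an artefact of this proof. We show that it is not, by building clocks out of the noise. For instance, the average of the squares of many independent components is a level-two functional close to $t^{2H}$.

Our results are as follows. In (i)–(iv) the noise is additive, the cost coefficients are polynomial in time, and the kernel $g$ in (3.2) is not identically zero. We write $\nu$ for its order of vanishing at the horizon and $\beta=2\nu+2H+1$. We put $\gamma=2$ for rational $H$ and $\gamma=3$ otherwise. For $H\le1/4$ we use the signature coordinates that need no Lévy areas, which in noise dimension $D=1$ are all of them.

(i) The optimality gap is geometrically small for $H=1/2$. For $H\ne1/2$ it lies between multiples of $M^{-\gamma\beta}$ and $M^{-2}$.

(ii) The lower bound persists, with the same constant, when the signature includes any number of extra noise components that do not enter the state. In the limit of many such components it is attained, for all but finitely many $H$.

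(iii) For rational $H$ with $4H\beta<1$ and fixed $D>1/H$, the gap has exact order $M^{-2\beta}$.

(iv) For words with at most one noise letter, the gap has exact order $M^{-2}$ for all but at most $\nu$ values of $H\neq1/2$. Nonlinear words can therefore improve the exponent, even though the optimal control is affine in the noise.

(v) For the controlled geometric fractional Brownian motion of [2, Section 4.2], with $H\ne1/2$ and a nonzero initial value, the gap is at least a multiple of $M^{-\gamma(3+2H)}$.

For fixed $D$ outside case (iii), we do not determine the exact exponent.

**Related literature.** Density of signature functionals in $L^p$, including fractional noise with $H>1/4$, is proved in [5]. Rates for Brownian motion and Itô diffusions are obtained in [1, 11]. In particular, [11] gives geometric rates for analytic functionals, and our statement for $H=1/2$ is of that kind. In [12], the excess cost of feature-based controls is compared with a projection error whose decay is an assumption. Tracking of fractional Brownian motion by signature controls is studied numerically in [3] and, with separate truncation degrees for time and noise, in [10]. We know of no earlier algebraic lower bound or exact rate for signature controls under fractional noise.

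We borrow the completion of squares from [7] and the prediction formula from [9, 15, 16]. That the sum of the exponents limits the resolution of a Müntz polynomial is the principle behind Newman's inequality [14]. Polynomial approximation of endpoint singularities in fractional norms is familiar from boundary element methods [17].

Section 2 fixes notation. Section 3 formulates the problem and proves the results, and Section 4 applies them to two examples.

## 2. Notation for fractional signatures

Let $W$ be a $D$-dimensional standard fractional Brownian motion with independent components and Hurst index $H\in(0,1)$. Let $(\mathcal F_t)$ be its completed filtration, and put $\alpha=H-\frac12$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ and $\|\cdot\|$ for that of $L^2(d\mathbb P\otimes dt)$. Constants $c>0$, and those implicit in $\lesssim$ and $\asymp$, never depend on $M$.

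### 2.1. Signature functionals

Let $\widehat{\mathbb W}_{s,t}$ be the signature of $r\mapsto(r,W_r)$ on $[s,t]$, and $\widehat{\mathbb W}_t=\widehat{\mathbb W}_{0,t}$. The letter $\mathbf 1$ stands for time, and the others are *noise letters*. The *level* of a tensor is the length of its longest word.

A tensor is *area-free* if it is symmetric within each block of consecutive noise letters. Paired with $\widehat{\mathbb W}_{s,t}$, the area-free tensors of level at most $M$ give the linear combinations of
$$\int_{s<r_1<\dots<r_j<t}p(W_{r_1}-W_s,\dots,W_{r_j}-W_s,W_t-W_s)\,dr_1\cdots dr_j,$$
where $p$ is a polynomial and $j+\deg p\le M$. These make sense for any continuous path. For $D=1$, every tensor is area-free.

If $H>1/4$, the whole signature is defined by the canonical lift [6, 8], and we call every finite tensor *admissible*. If $H\le1/4$, only area-free tensors are admissible. Admissible functionals have all moments and the following standard properties.

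- **(S1)** A product of functionals of levels $m$ and $m'$ over the same interval is an admissible functional of level at most $m+m'$.
- **(S2)** $\int_0^t\langle\ell,\widehat{\mathbb W}_{s}\rangle\langle\ell',\widehat{\mathbb W}_{s,t}\rangle\,ds=\langle\ell\otimes\mathbf 1\otimes\ell',\widehat{\mathbb W}_t\rangle$. Moreover, $\langle \ell,\widehat{\mathbb W}_{s,t}\rangle$ has the law of $\langle \ell,\widehat{\mathbb W}_{t-s}\rangle$.
- **(S3)** The path $W^{[t]}=(t^{-H}W_{ts})_{s\le1}$ has the law of $W$. If all words of $\ell$ have $j$ time letters and $k$ noise letters, then $\langle\ell,\widehat{\mathbb W}_t\rangle$ is $t^{j+kH}$ times the pairing of $\ell$ with the signature of $W^{[t]}$ on $[0,1]$.

### 2.2. Wiener integrals and prediction

In this subsection $W$ is a single component. Suppose that $f\in C^1(0,t)$ and $\int_0^t|f'(s)|(s(t-s))^Hds<\infty$. Then its Wiener integral is
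$$\int_0^tf\,dW=\frac1t\int_0^t\big\{f(s)W_t+f'(s)(sW_t-tW_s)\big\}\,ds. \tag{2.1}$$
To see this, freeze $f$ near the endpoints, integrate by parts, and pass to the limit.

We use the prediction formula, proved in [9] for $H>1/2$ and in [15, 16] for all $H$. With $c_\alpha=\sin(\pi\alpha)/\pi$, it reads
$$\mathbb E\Big[\int_t^1\phi\,dW\,\Big|\,\mathcal F_t\Big]=c_\alpha\int_0^t(s(t-s))^{-\alpha}\int_t^1\phi(r)\frac{(r(r-t))^\alpha}{r-s}\,dr\,dW_s. \tag{2.2}$$
The references treat $\phi=1_{[t,r]}$, and $\phi\in C^1$ follows by superposition.

**Lemma 2.1.** *Let $\psi\in C^1(\mathbb R)$ be supported in $[0,t]$. There is $\xi$ in the closed linear span of $(W_s)_{s\le t}$ such that $\mathbb E[\xi\int_0^tf\,dW]=\int f\psi$ for step functions $f$ and for $f$ as in (2.1). For every $\delta>0$,*
$$\|\xi\|_2\lesssim\delta^{-H}\big(\|\psi\|_{L^1}+\delta^{3/2}\|\psi'\|_{L^2}\big).$$

*Proof.* For step functions, $\|\int f\,dW\|_2^2$ is a constant multiple of $\int|\hat f(\omega)|^2|\omega|^{-2\alpha}d\omega$. The Cauchy–Schwarz inequality and the Riesz theorem give $\xi$ with $\|\xi\|_2^2\lesssim\int|\hat\psi|^2|\omega|^{2\alpha}d\omega$. Splitting at $|\omega|=1/\delta$ gives the bound. The identity extends by (2.1) and an integration by parts. ∎

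## 3. Problem formulation and convergence rates

### 3.1. The control problem and its optimality gaps

By self-similarity we may take the horizon to be $1$. We consider the problem of [2] with additive noise. The state $X\in\mathbb R^N$ has a deterministic initial value, the control takes values in $\mathbb R^K$, and
$$dX_t=(b_0+b_1u_t+b_2X_t)\,dt+\sigma_0\,dW_t,$$
$$J(u)=\mathbb E\Big[\int_0^1\big(X_t^\top AX_t+u_t^\top Bu_t+2C^\top X_t+2\tilde C^\top u_t\big)dt+X_1^\top EX_1+2G^\top X_1\Big]. \tag{3.1}$$
Here $A,B,C,\tilde C$ are polynomial in $t$ and the other coefficients are constant. The matrices $A(t),E\ge0$ and $B(t)>0$ are symmetric.

Let $\mathcal A$ consist of the progressively measurable $u$ with $\|u\|<\infty$. Let $\mathcal A_M$ consist of the controls $u_t=\langle\mathtt u,\widehat{\mathbb W}_t\rangle$ whose $K$ tensors are admissible and of level at most $M$. The *optimality gap* is
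$$\mathcal E_M=\inf_{\mathcal A_M}J-\inf_{\mathcal A}J .$$
The scheme in [2] also truncates the state. It always returns an element of $\mathcal A_M$, so lower bounds on $\mathcal E_M$ apply to its output at every state truncation level. Our upper bounds concern the best element of $\mathcal A_M$.

We need two variants. The gap $\mathcal E_M^{\rm lin}$ refers to the subspace $\mathcal A_M^{\rm lin}$ of words with at most one noise letter. For the second, append to $W$ a further $n$ independent components with the same $H$, and pad $\sigma_0$ with zero columns. We call these *idle components*, and write $\mathcal E_M^\infty$ for the infimum over $n$ of the resulting gaps. Idle components do not change the optimal control, as the proof of Lemma 3.1 shows. Hence
$$\mathcal E_M^\infty\le\mathcal E_M\le\mathcal E_M^{\rm lin},$$
and all three sequences are nonincreasing.

### 3.2. Reduction to a prediction problem

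Let $P$ solve the Riccati equation
$$-P'=b_2^\top P+Pb_2+A-Pb_1B^{-1}b_1^\top P,\qquad P(1)=E .$$
Put $R=B^{-1}b_1^\top P$, and let $\Phi(r,t)$ be the transition matrix of $b_2-b_1R$ from $t$ to $r$. These functions are real-analytic on the closed time interval. Define
$$g(t,r)=B(t)^{-1}b_1^\top\Phi(r,t)^\top P(r)\sigma_0,\qquad\theta_t=\mathbb E\Big[\int_t^1g(t,r)\,dW_r\,\Big|\,\mathcal F_t\Big]. \tag{3.2}$$
The kernel $g$ does not depend on $H$. Let $d_M$ be the distance from $\theta$ to $\mathcal A_M$, and define $d_M^{\rm lin}$ and $d_M^\infty$ accordingly.

**Lemma 3.1.** *We have $d_{4M}^2\lesssim\mathcal E_M+e^{-cM}$ and $\mathcal E_{4M}\lesssim d_M^2+e^{-cM}$. The same holds with the superscript ${\rm lin}$ or $\infty$ on both sides. In particular, $\mathcal E_M^{\rm lin}\lesssim e^{-cM}$ if $H=1/2$ or $g\equiv0$.*

*Proof.* For a smooth noise path, the usual completion of squares writes the cost inside the expectation in (3.1) as a term independent of $u$ plus
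$$\int_0^1\Big|B^{1/2}\Big(u_t+R(t)X_t+m(t)+\int_t^1g(t,r)\,dW_r\Big)\Big|^2dt,$$
where $m$ is deterministic and analytic. The cost and this integral are continuous in the path for the uniform norm, so the identity holds for continuous paths. After taking expectations, we may replace the inner integral by $\theta_t$, which changes only the term independent of $u$.

Let $X^0$ be the uncontrolled state, put $\zeta=RX^0+m$, and define
$$(\mathcal Vu)_t=u_t+R(t)\int_0^te^{b_2(t-s)}b_1u_s\,ds .$$
Its inverse is $(\mathcal V^{-1}v)_t=v_t-R(t)\int_0^t\Phi(t,s)b_1v_s\,ds$. Thus the optimal control is $u^*=-\mathcal V^{-1}(\theta+\zeta)$, and $J(u)-J(u^*)\asymp\|u-u^*\|^2$.

The kernels of $\mathcal V^{\pm1}$ are finite sums of products of an analytic function of $s$ and one of $t$. Approximate each factor by a polynomial of degree $M$, with geometric error by Bernstein's theorem. By (S1) and (S2), this gives operators within $O(e^{-cM})$ of $\mathcal V^{\pm1}$ that map $\mathcal A_M$ into $\mathcal A_{4M}$ and add no noise letters. In the same way, $\zeta$ is within $O(e^{-cM})$ of $\mathcal A_M^{\rm lin}$.

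Applying these operators to the orthogonal projections of $u^*$ and $\theta+\zeta$ onto $\mathcal A_M$, or onto $\mathcal A^{\rm lin}_M$, proves the inequalities. No constant depends on the number of idle components. Finally, $\theta=0$ if $H=1/2$ or $g\equiv0$. ∎

It remains to treat the following case, which we assume until the end of Section 3.4.

**Assumption 3.2.** *$H\ne1/2$ and $g\not\equiv0$.*

Let $\nu\ge0$ be the order of vanishing of $g$ at $(1,1)$, and set
$$\beta=2\nu+2H+1,\qquad\gamma=\begin{cases}2,&H\in\mathbb Q,\\3,&H\notin\mathbb Q.\end{cases}$$
We can write $g(1-y,1-y+yw)=y^\nu\tilde g(y,w)$ with $\tilde g$ smooth on $[0,1]^2$. Then $g_0=\tilde g(0,\cdot)$ is a nonzero matrix polynomial of degree at most $\nu$.

With $x=t-s$ and $y=1-t$, formula (2.2) gives $\theta_t=\int_0^t\Psi(s,t)\,dW_s$, where
$$\Psi=c_\alpha(sx)^{-\alpha}I_1,\qquad I_1=y^{\nu+\alpha+1}\int_0^1U(w)\frac{w^\alpha\,dw}{x+yw},\qquad U(w)=\tilde g(y,w)(t+yw)^\alpha . \tag{3.3}$$
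Put $V^1_{s,t}=W_t$ and $V^2_{s,t}=sW_t-tW_s=s(W_t-W_s)-xW_s$. Then $\|V^i_{s,t}\|_8\lesssim v_i(s,x)$, where
$$v_1=(s+x)^H,\qquad v_2=(sx)^H(s+x)^{1-H}.$$

**Lemma 3.3.** *Fix $0<\eta<\min(H,1-H)$. Formula (2.1) applies to $\Psi(\cdot,t)$, and*
$$\theta_t=\sum_{i=1,2}\int_0^t\Psi_i(s,t-s,1-t)\,V^i_{s,t}\,ds .$$
*Here the $\Psi_i$ are smooth on $\{(s,x,y)\in(0,2]^3:s+x+y\ge\frac14\}$, and for all $j,k,l\ge0$,*
$$v_i(s,x)\,\big|(s\partial_s)^j(x\partial_x)^k(y\partial_y)^l\Psi_i\big|\lesssim\frac{(s+x)^\eta}{(sx)^{1/2}}\,\Upsilon,\qquad\Upsilon=\frac{y^{\nu+\alpha+1}}{x+y}. \tag{3.4}$$

*Proof.* The function $x^{-\alpha}w^{\alpha+1}/(x+yw)$ is homogeneous of degree zero in $(x,w)$, so $x\partial_x$ acts on it as $-w\partial_w$. An integration by parts in $w$ therefore gives, at fixed $t$,
$$\partial_s\Psi=c_\alpha(sx)^{-\alpha-1}(sI_2-\alpha xI_1),\qquad I_2=y^{\nu+\alpha+1}\Big(\frac{U(1)}{x+y}-\int_0^1U'(w)\frac{w^{\alpha+1}dw}{x+yw}\Big).$$
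Use these expressions to define $\Psi_1=\Psi/t$ and $\Psi_2=\partial_s\Psi/t$ as functions of independent variables $s,x,y$. Here $t=s+x$, and $\tilde g$ is extended smoothly to $y\le2$.

Let $\mu=1-H-\eta\in(0,1)$. On the stated domain, $w\lesssim t+yw\lesssim1$ and
$$x+yw\ge\max\big(x,(x+y)w\big)\gtrsim(x+y)x^\mu w^{1-\mu}.$$
Moreover, $|U'(w)|\lesssim(t+yw)^{\alpha-1}\lesssim t^{-\mu}w^{-1/2-\eta}$. As $w^{\min(\alpha,0)-1/2-\eta}$ is integrable on $(0,1)$, we get
$$|I_1|\lesssim x^{-\mu}\Upsilon,\qquad|I_2|\lesssim t^{-\mu}\Upsilon . \tag{3.5}$$
This gives (3.4) for $j=k=l=0$, and with it the hypothesis of (2.1).

Every factor above is either smooth in $(y,w)$ or a power of a linear form in $(s,x,y)$ with nonnegative coefficients, apart from the explicit powers of $w$. Logarithmic derivatives therefore obey the same bounds. ∎

### 3.3. The algebraic lower bound

**Theorem 3.4.** *Under Assumption 3.2, $\mathcal E_M\ge\mathcal E_M^\infty\gtrsim M^{-\gamma\beta}$.*

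We first show that exponential sums with a small total exponent can only converge to polynomials. For a finite set $\Lambda\subset(0,\infty)$, put
$$\Pi_\Lambda(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{z+\lambda}.$$

**Lemma 3.5.** *Let $F_\delta:(0,\infty)\to\mathbb R$ satisfy $|F_\delta(\tau)|\lesssim(1+\tau)^n$ for some integer $n\geq 0$, uniformly in $\delta$. Suppose that $F_\delta$ converges pointwise, as $\delta\to0$, to a continuous function $F$ that is not a polynomial. Then there are $\varepsilon,c>0$ such that*
$$\Big\|F_\delta-\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda\tau}\Big\|_{L^2(0,\infty)}\ge c$$
*for all small $\delta$, all coefficients $c_\lambda$, and all $\Lambda$ with $\sum_{\lambda\in\Lambda}\lambda\le\varepsilon$.*

*Proof.* Let $k=n+1$. As $F$ is not a polynomial, there is $\chi\in C_c^\infty(0,\infty)$ such that $\psi=\chi^{(2k+1)}$ satisfies $\int F\psi=1$.

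Let $\phi$ be the function whose Laplace transform is that of $\psi$ multiplied by $\Pi_\Lambda$. Each factor subtracts a causal convolution with $2\lambda e^{-\lambda\tau}$, so $\phi$ is supported in $(0,\infty)$. It has the same $L^2$ norm as $\psi$, and it is orthogonal to $e^{-\lambda\tau}$ for every $\lambda\in\Lambda$.

For real $\omega\ne0$ we have $\Pi_\Lambda(i\omega)=e^{i\vartheta(\omega)}$, where
$$\vartheta(\omega)=2\sum_{\lambda\in\Lambda}\arctan\frac\lambda\omega=2\sum_{\lambda\in\Lambda}\int_0^\lambda\operatorname{Re}\frac{da}{\omega+ia}.$$
Thus $|\vartheta^{(j)}(\omega)|\le2\varepsilon\,j!\,|\omega|^{-j-1}$. For $\varepsilon\le1$ and $0\le j\le k$, it follows that
$$\big|\partial_\omega^j(\Pi_\Lambda(i\omega)-1)\big|\lesssim\varepsilon\max(1,|\omega|^{-2j-1}).$$
The Fourier transform of $\psi$ is a Schwartz function with a zero of order at least $2k+1$ at the origin. By Leibniz's rule and Plancherel's theorem,
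$$\|(1+\tau)^k(\phi-\psi)\|_{L^2}\lesssim\varepsilon .$$
Hence $|\int F_\delta(\phi-\psi)|\lesssim\varepsilon$, uniformly in $\delta$ and $\Lambda$. For small $\varepsilon$ and $\delta$ we get $\int F_\delta\phi\ge1/2$, and the claim follows from the Cauchy–Schwarz inequality. ∎

We next turn processes into functions of time by testing them against a rescaled random variable. Fix a component $W^{(d)}$ and a nonzero $h\in C_c^\infty(1,2)$ with $h\ge0$. For $\delta<1/4$, apply Lemma 2.1 on $[0,1]$ to the derivative of $s\mapsto\delta^Hh((1-s)/\delta)$. Let $\xi_t^\delta$ be the resulting variable, evaluated on the path $W^{[t]}$. Then
$$\|\xi_t^\delta\|_2\lesssim1,\qquad\mathbb E\big[\xi_t^\delta W_s^{(d)}\big]=(\delta t)^Hh\Big(\frac{t-s}{\delta t}\Big)\quad(s\le t). \tag{3.6}$$

**Proposition 3.6.** *Let $v$ be a real process with $\|v\|<\infty$, and let $b>0$. Suppose that*
$$F_\delta(\tau)=\delta^{-b}\,t^{1/2}\,\mathbb E[v_t\xi_t^\delta],\qquad t=e^{-\delta\tau},$$
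*satisfies the hypotheses of Lemma 3.5. Then $\|v-\langle\ell,\widehat{\mathbb W}\rangle\|^2\gtrsim M^{-\gamma(2b+1)}$ for every admissible $\ell$ of level at most $M$, uniformly in the number of idle components.*

*Proof.* By (S3), the function $t^{1/2}\mathbb E[\langle\ell,\widehat{\mathbb W}_t\rangle\xi_t^\delta]$ is a linear combination of the $t^\lambda$ with $\lambda$ in the set
$$\Lambda_M=\{\tfrac12+j+kH:\ j,k\in\mathbb N_0,\ j+k\le M\}.$$
This set lies in $(0,M+1)$ and has at most $(M+1)^2$ elements. If $H$ is rational with denominator $q$, it has at most $qM+1$ elements. Its sum $\Sigma_M$ therefore satisfies $\Sigma_M\lesssim M^\gamma$.

By (3.6), the Cauchy–Schwarz inequality and the substitution $t=e^{-\delta\tau}$,
$$\|v-\langle\ell,\widehat{\mathbb W}\rangle\|^2\gtrsim\delta^{2b+1}\int_0^\infty\Big|F_\delta(\tau)-\sum_{\lambda\in\Lambda_M}c_\lambda e^{-\delta\lambda\tau}\Big|^2d\tau$$
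for some $c_\lambda$. Lemma 3.5 with $\delta=\varepsilon/\Sigma_M$ proves the claim for large $M$. It follows for all $M\ge1$ by monotonicity. ∎

*Proof of Theorem 3.4.* Choose a nonzero entry $(i,d)$ of $g_0$, and let $g_0,\Psi$ denote this entry. We apply Proposition 3.6 to $v=\theta^{(i)}$ with $b=\nu+H$. Integration by parts in (3.2) gives $\|\theta_t\|_2\lesssim(1-t)^b$, so $|F_\delta(\tau)|\lesssim\tau^b$. By (3.6),
$$\mathbb E[v_t\xi_t^\delta]=-(\delta t)^H\int_1^2\Psi(t-\delta tz,t)\,h'(z)\,dz .$$
Insert (3.3) and use $t\to1$ and $y/\delta\to\tau$. The limit is
$$F(\tau)=-c_\alpha\tau^{\nu+\alpha+1}\int_1^2\int_0^1\frac{g_0(w)w^\alpha z^{-\alpha}h'(z)}{z+\tau w}\,dw\,dz .$$
For $\tau<1$, expanding the denominator gives
$$F(\tau)=-c_\alpha\sum_{j\ge0}(-1)^j\tau^{\nu+\alpha+1+j}\int_0^1g_0(w)w^{\alpha+j}dw\int_1^2z^{-\alpha-1-j}h'(z)\,dz .$$
The last integral equals $(\alpha+1+j)\int z^{-\alpha-2-j}h(z)\,dz>0$. The moments of $g_0(w)w^\alpha$ cannot all vanish. Since $\alpha\ne0$, we have $c_\alpha\ne0$ and none of the exponents is an integer. So $F$ is not a polynomial.

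We conclude that $(d_M^\infty)^2\gtrsim M^{-\gamma\beta}$, and Lemma 3.1 completes the proof. ∎

### 3.4. Upper bounds and sharpness

**Theorem 3.7.** *Under Assumption 3.2, the following hold.*

1. *We have $\mathcal E_M\le\mathcal E_M^{\rm lin}\lesssim M^{-2}$.*
2. *If $H$ is irrational, then $\mathcal E_M^\infty\asymp M^{-3\beta}$. If $2H=p/q$ in lowest terms and $q>\beta$, then $\mathcal E_M^\infty\asymp M^{-2\beta}$.*
3. *If $H$ is rational, $4H\beta<1$ and $DH>1$, then $\mathcal E_M\asymp M^{-2\beta}$.*
4. *If $\int_0^1g_0(w)w^\alpha dw\ne0$, then $\mathcal E_M^{\rm lin}\asymp M^{-2}$.*

Statement 2 omits only finitely many $H$, because $\beta<2\nu+3$. In statement 3 we have $H<1/4$, so the controls are area-free. The integral in statement 4 is a nonzero rational function of $\alpha$ with at most $\nu$ zeros. It never vanishes if $N=1$, since $g_0$ is then a constant matrix times $(1-w)^\nu$.

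#### 3.4.1. From resolution to rates

Fix $Q=\nu+4$. A *bump* is a smooth function supported in $[\frac14,4]$. For a function $\varphi$ on $[0,1]$, put
$$[\varphi]^2=\sup_{r>0}\int_0^1\frac{r\,\varphi(t)^2}{(r+t)^2}\,dt .$$
Then $[\varphi]$ is bounded both by $\sup|\varphi|$ and by the norm of $\varphi$ in $L^2(dt/t)$. Splitting at $t=1/2$ gives
$$\big[(1+(1-t)/a)^{-1}\big]\lesssim\sqrt a\qquad(0<a\le1). \tag{3.7}$$

We call a sequence $\delta_M$ an *initial resolution* if the following holds for some $k$. For all large $M$, all $a\in[\delta_M,1]$ and all bumps $f$ with $\|f\|_{C^k}\le1$, there is an admissible $\ell$ of level at most $3M$ with
$$\big\|\langle\ell,\widehat{\mathbb W}_t\rangle-f(t/a)\big\|_8\lesssim(\delta_M/a)^Q(1+t/a)^{-Q}\qquad(0\le t\le1). \tag{3.8}$$
A uniform error $O(\delta_M^Q)$ is enough for this. We call $\delta_M$ a *terminal resolution* if (3.8) is replaced by
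$$\Big[\big\|\langle\ell,\widehat{\mathbb W}_t\rangle-f((1-t)/a)\big\|_8\Big]\lesssim\sqrt a\,(\delta_M/a)^Q . \tag{3.9}$$

**Proposition 3.8.** *If $\delta_M$ is an initial resolution and $\delta'_M$ is a terminal resolution, then*
$$d_{12M}^2\lesssim\delta_M+(\delta_M')^\beta$$
*for large $M$. If the tensors use only the time letter, the bound holds for $d^{\rm lin}_{12M}$. If they may use any number of idle components, it holds for $d^\infty_{12M}$.*

*Proof.* We treat one entry of one $\Psi_i$ from Lemma 3.3. Take a smooth $\chi$ supported in $[\frac12,2]$ with $\sum_a\chi(s/a)=1$ on $(0,1]$, where $a$ runs through $1,\frac12,\frac14,\dots$. Split $\Psi_i$ into the pieces
$$\Psi_i\,\chi(s/a_1)\chi(x/a_2)\chi(y/a_3).$$
Only pieces with $a_1+a_2+a_3\ge\frac12$ meet the plane $s+x+y=1$, and (3.4) holds on their supports. Write $m=\min(a_1,a_2)$ and $r=a_1+a_2$.

Expand a piece in a Fourier series in $(s/a_1,x/a_2,y/a_3)\in[0,4]^3$, and multiply by bumps equal to $1$ on $[\frac12,2]$. This writes it as a series of products $f_1(s/a_1)f_2(x/a_2)f_3(y/a_3)$ of bumps with $C^k$ norm at most $1$. By (3.4), the sum of the absolute coefficients is
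$$\lesssim\frac{r^\eta\,a_3^{\nu+\alpha+1}}{v_i(a_1,a_2)\,(mr)^{1/2}\,(a_2+a_3)}. \tag{3.10}$$

Each product contributes the process $f_3(y/a_3)\,\mathcal I_t$, where
$$\mathcal I_t=\int_0^tf_1(s/a_1)f_2(x/a_2)V^i_{s,t}\,ds .$$
If $m<\delta_M$ or $a_3<\delta'_M$, we approximate this process by zero. Otherwise we replace the three bumps by the functionals $\langle\ell_1,\widehat{\mathbb W}_s\rangle$, $\langle\ell_2,\widehat{\mathbb W}_{s,t}\rangle$ and $\langle\ell_3,\widehat{\mathbb W}_t\rangle$ from (3.8) and (3.9). By (S1) and (S2), the result has level at most $9M+3$. It has only one noise letter per word if the $\ell_j$ have none.

To estimate the error, put $\Xi=(1+s/a_1)(1+x/a_2)$. Then
$$v_i(s,x)\le v_i(a_1,a_2)\,\Xi,\qquad\Xi\ge1+t/r,\qquad\int_0^t\Xi^{-2}ds\le m .$$
As $Q\ge4$, Hölder's inequality shows that $\mathcal I_t$ and its replacement have $L^{8/3}(\mathbb P)$ norms
$$\lesssim v_i(a_1,a_2)\,m\,(1+t/r)^{-1}.$$
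Their difference satisfies this bound with the extra factor $(\delta_M/m)^Q$. By (3.7), (3.9) and Hölder's inequality again, in either case the error in $\|\cdot\|$ is
$$\lesssim v_i(a_1,a_2)\,m\,(ra_3)^{1/2}\,\epsilon,\qquad\epsilon=\min(1,\delta_M/m)^Q+\min(1,\delta'_M/a_3)^Q .$$
Together with (3.10), the error of the whole piece is $\lesssim\epsilon\,\pi(a_1,a_2,a_3)$, where
$$\pi(a_1,a_2,a_3)=m^{1/2}r^\eta\,\frac{a_3^{\nu+H+1}}{a_2+a_3}.$$

The sum of $\pi$ over all triples with a given $m$ is $\lesssim m^{1/2}$. Its sum over all triples with a given $a_3$ is
$$\lesssim a_3^{\nu+H+1}\sum_{a_2}\frac{a_2^{1/2}}{a_2+a_3}\lesssim a_3^{\beta/2}.$$
In particular, the expansion of $\theta$ converges absolutely. The distance to a linear subspace is a continuous seminorm, so we may add the errors. Since $Q>\beta/2$, their sum is $\lesssim\delta_M^{1/2}+(\delta'_M)^{\beta/2}$. ∎

#### 3.4.2. Three clocks

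The first clock is time itself, and the estimate is classical.

**Lemma 3.9.** *Fix $n\geq1$. For $a\in[M^{-2},1]$ and a bump with $\|f\|_{C^{2n}}\le1$, there is a polynomial $p$ of degree at most $M$ with*
$$|p(t)-f(t/a)|\lesssim\big(M^2(a+t)\big)^{-n}\qquad(0\le t\le1).$$
*Hence $M^{-2}$ is an initial and a terminal resolution, using only the time letter.*

*Proof.* The even periodic function $\varphi(\vartheta)=f((1-\cos\vartheta)/a)$ satisfies $|\varphi^{(2n)}|\lesssim a^{-n}$. On $[-\pi,\pi]$ it vanishes for $|\vartheta|>5\sqrt a$. Let $S$ be an even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. The convolution of $\varphi$ with $MS(M\,\cdot)$ is a polynomial of degree at most $M$ in $t=1-\cos\vartheta$.

By Taylor's formula, the error is $\lesssim(M^2a)^{-n}$. For $10\sqrt a\le|\vartheta|\le\pi$, the decay of $S$ bounds it by a multiple of $(M|\vartheta|)^{-2n}$. As $t\asymp\vartheta^2$, the estimate follows. For the terminal statement, replace $t$ by $1-t$ and use (3.7). ∎

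The second clock is the mean square of many idle components.

**Lemma 3.10.** *Allow any number of idle components.*

1. *If $0,2H,\dots,2H(q-1)$ are distinct modulo $1$, then $M^{-2q+\varepsilon}$ is an initial resolution for every $\varepsilon\in(0,1)$.*
2. *If $H$ is irrational, then $M^{-3}$ is a terminal resolution.*

*Proof.* The mean square of $n$ idle components at time $t$ is an area-free functional of level two. As $n\to\infty$ it converges to $t^{2H}$ in every $L^p(\mathbb P)$, uniformly in $t\leq 1$. By (S1), it suffices to approximate bumps by linear combinations of the $t^{j+2Hl}$ with $0\le j,l\le M$.

We use the Müntz–Szász distance formula [4, Section 4.2]. For $z=\rho+i\omega$ with $\rho>0$, the distance in $L^2((0,1),dt/t)$ from $t^z$ to the span of $\{t^\lambda:\lambda\in\Lambda\}$ is $(2\rho)^{-1/2}|\Pi_\Lambda(z)|$. The inequality $1-v\le e^{-v}$ gives
$$|\Pi_\Lambda(z)|\le\exp\Big(-2\rho\sum_{\lambda\in\Lambda}\frac{\lambda}{(\rho+\lambda)^2+\omega^2}\Big). \tag{3.11}$$
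The averaging operator $\varphi\mapsto t^{-1}\int_0^t\varphi$ maps $t^z$ to $t^z/(1+z)$, and it has norm at most $1$ from $L^2(dt/t)$ to $L^\infty$. So the uniform distance is at most $|1+z|$ times the $L^2$ distance.

For $\varphi\in C_c^\infty(0,\infty)$, we integrate these bounds in the Mellin formula
$$\varphi(t)=\frac1{2\pi}\int_{\mathbb R}\tilde\varphi(z)t^z\,d\omega,\qquad\tilde\varphi(z)=\int_0^\infty\varphi(t)t^{-z-1}dt,$$
and take real parts.

For statement 1, let $\varphi(t)=f(t/a)$, fix $\rho\ge1$, and take
$$\Lambda=\{j+2Hl:1\le j\le M,\ 0\le l<q\}.$$
Then $|\tilde\varphi(z)|\lesssim a^{-\rho}(1+|\omega|)^{-k}$. The listed exponents are distinct, so the sum in (3.11) is at least $q\log(M/(1+|\omega|))-O(1)$. For $k>2q\rho+2$, the uniform error is therefore $\lesssim(aM^{2q})^{-\rho}\le M^{-\varepsilon\rho}$. Choose $\rho=2qQ/\varepsilon$.

For statement 2, take $k=4Q$. If $a\ge1/M$, use Lemma 3.9 with $n=2Q$, together with (3.7) and $(aM^2)^2\ge aM^3$. If $a<1/M\le1/8$, let $\varphi(t)=f((1-t)/a)$, $\rho=1/a$ and
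$$\Lambda=\{j+2Hl:1\le j,l\le M\}.$$
The substitution $t=e^{-a\tau}$ gives $|\tilde\varphi(z)|\lesssim a(1+a|\omega|)^{-k}$. The $M^2$ exponents are distinct, each is at most $3\rho$, and their sum is at least $M^3/2$. Hence
$$|\Pi_\Lambda(z)|\le\exp\Big(-\frac{aM^3}{16(1+a|\omega|)^2}\Big)\lesssim(aM^3)^{-Q}(1+a|\omega|)^{2Q}.$$
The error in $L^2(dt/t)$ is thus $\lesssim\sqrt a\,(aM^3)^{-Q}$, which gives (3.9). ∎

The third clock needs no extra components. It is the time that $W$ spends in a small ball around its starting point. It agrees with the true time at first, and then essentially stops because $W$ is transient.

**Lemma 3.11.** *If $DH>1$, then $M^{-(1/2-6\varepsilon)/H}$ is an initial resolution for every $\varepsilon\in(0,\frac1{12})$.*

*Proof.* Put $\lambda=M^\varepsilon$, so that $a^H\ge\lambda^6/\sqrt M$, and put $\varrho=(\lambda a)^H$. Let $\chi:\mathbb R^D\to[0,1]$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Define
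$$O_t=\int_0^t\chi(W_r/\varrho)\,dr .$$
Let $\Omega_1$ be the event that $|W_r|\le\varrho$ for all $r\le\min(4a,1)$. By scaling, $\mathbb P(\Omega_1^c)\lesssim\exp(-c\lambda^{2H})$. On $\Omega_1$ we have $O_t=t$ for $t\le4a$ and $O_t\ge4a$ afterwards. Thus $f(O_t/a)=f(t/a)$ for all $t\le1$.

By the moving-average representation [13], each component of $W_r$ has conditional variance $\gtrsim(r-s)^{2H}$ given $\mathcal F_s$. Therefore
$$\mathbb P(|W_r|\le2\varrho\mid\mathcal F_s)\lesssim\min\big(1,\varrho^D(r-s)^{-DH}\big).$$
Since $DH>1$, the integral of the right side over $r>s$ is $\lesssim\lambda a$. Successive conditioning gives $\mathbb E[O_1^j]\le j!\,(C_0\lambda a)^j$ for a constant $C_0$. Hence the event $\Omega_2=\{O_1\le\lambda^6a\}$ satisfies $\mathbb P(\Omega_2^c)\le2\exp(-c\lambda^5)$.

Also put $W^*=\sup_{r\le1}|W_r|$ and $\Omega_3=\{W^*\le\sqrt M\}$, so that $\mathbb P(\Omega_3^c)\lesssim e^{-cM}$.

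Fix a large $n$ and take $k=2n$. After rescaling, Lemma 3.9 gives a polynomial $p$ of degree at most $m=\lceil\lambda^4\rceil$ that is within $O(\lambda^{-n})$ of $f(\cdot/a)$ on $[0,\lambda^6a]$. Jackson's theorem gives a polynomial $\tilde\chi$ of degree at most $\kappa=\lceil\lambda\sqrt M/\varrho\rceil$ that is within $O(\lambda^{-n})$ of $\chi(\cdot/\varrho)$ on $[-\sqrt M,\sqrt M]^D$.

Put $\tilde O_t=\int_0^t\tilde\chi(W_r)\,dr$. Then $p(\tilde O_t)$ is an area-free functional of level at most $m(\kappa+1)\lesssim M/\lambda$. We estimate its error on three events.

- On $\Omega_2\cap\Omega_3$ we have $|\tilde O_t-O_t|\lesssim\lambda^{-n}$. Markov's inequality gives $|p^{(j)}(O_t)|\lesssim(2m^2/(\lambda^6a))^j$, uniformly in $j$. For large $n$, Taylor's formula then yields $|p(\tilde O_t)-f(O_t/a)|\lesssim\lambda^{2-n}/a$. The further error on $\Omega_1^c$ is bounded by $2$.
- On $\Omega_2^c\cap\Omega_3$, $\tilde O_t$ is bounded. Chebyshev's bound for a polynomial outside an interval gives $|p(\tilde O_t)|\le M^{O(\lambda^4)}$. This is negligible against $\mathbb P(\Omega_2^c)^{1/8}$.
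- On $\Omega_3^c$, Chebyshev's bound gives $|\tilde O_t|\lesssim(2+2W^*)^\kappa$. So the $L^{16}(\mathbb P)$ norm of $p(\tilde O_t)$ on this event is at most $M^{O(M/\lambda)}$. This is negligible against $\mathbb P(\Omega_3^c)^{1/16}$.

Since $a\ge M^{-1/(2H)}$, choosing $n$ large makes the $L^8(\mathbb P)$ error smaller than any prescribed power of $1/M$, uniformly in $t$. ∎

#### 3.4.3. Words with one noise letter

**Lemma 3.12.** *If $\int_0^1g_0(w)w^\alpha dw\ne0$, then $d_M^{\rm lin}\gtrsim M^{-1}$.*

*Proof.* Work with an entry $(i,d)$ for which the integral is nonzero. By (3.3), the limit $\Psi_0(t)=\lim_{s\to0}s^\alpha\Psi(s,t)$ is nonzero for all $t<1$ close to $1$. Fix such a $t$, and let constants depend on it. By (3.5), $|\Psi(s,t)|\lesssim s^{-\alpha}(t-s)^{-1/2}$.

Take a nonzero $\chi\in C_c^\infty(2,3)$ with $\chi\ge0$. With $s=t\sin^2(\vartheta/2)$ and $\vartheta\in[0,\pi]$, define
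$$S_M(\vartheta)=\sum_j\chi(j/M)\cos j\vartheta,\qquad\psi_M(s)=\sin^3\vartheta\;S_M(\vartheta).$$
Extended by zero, $\psi_M$ is $C^1$. We have $\psi_M\,ds=\frac t2\sin^4\vartheta\,S_M\,d\vartheta$. So for $M\ge4$, $\psi_M$ is orthogonal to all polynomials of degree less than $M$.

Poisson summation gives $|S_M^{(l)}(\vartheta)|\lesssim M^{1+l}(1+M\vartheta)^{-10}$ for $l=0,1$. Hence $\|\psi_M\|_{L^1}\lesssim M^{-4}$ and $\|\psi_M'\|_{L^2}\lesssim M^{-1}$. Lemma 2.1 for $W^{(d)}$, with $\delta=M^{-2}$, yields $\xi_M$ with $\|\xi_M\|_2\lesssim M^{2H-4}$.

For $u\in\mathcal A_M^{\rm lin}$, the value $u_t$ is a constant plus Wiener integrals of polynomials of degree less than $M$. It is therefore orthogonal to $\xi_M$.

Let $S(z)=\int\chi(w)\cos(wz)\,dw$. Dominated convergence with $\vartheta=z/M$ gives
$$M^{4-2\alpha}\,\mathbb E[\theta^{(i)}_t\xi_M]\longrightarrow\frac t2\Big(\frac t4\Big)^{-\alpha}\Psi_0(t)\int_0^\infty z^{4-2\alpha}S(z)\,dz .$$
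By the Mellin transform of the cosine and analytic continuation, the last integral equals
$$\Gamma(5-2\alpha)\sin(\pi\alpha)\int\chi(w)w^{2\alpha-5}dw\ne0 .$$
Dividing by $\|\xi_M\|_2$ shows that
$$\liminf_{M\to\infty}\,M\inf_{u\in\mathcal A_M^{\rm lin}}\|\theta_t-u_t\|_2>0 .$$
This holds on an interval of times $t$, and Fatou's lemma completes the proof. ∎

*Proof of Theorem 3.7.* The gaps are monotone and all rates are powers, so constant factors in the level do not matter. The upper bounds follow from Lemma 3.1 and Proposition 3.8, with the following resolutions.

| Case | Initial | Terminal | Lemmas |
|---|---|---|---|
| 1 and 4 | $M^{-2}$ | $M^{-2}$ | 3.9 |
| 2, irrational $H$ | $M^{-2q+\varepsilon}$ for an integer $q>3\beta/2$ | $M^{-3}$ | 3.10 |
| 2, rational $H$ | $M^{-2q+\varepsilon}$ | $M^{-2}$ | 3.10, 3.9 |
| 3 | $M^{-(1/2-6\varepsilon)/H}$ | $M^{-2}$ | 3.11, 3.9 |

In the first row the initial term dominates, as $\beta>1$. In the other rows, the hypotheses make the terminal term dominate for small $\varepsilon$. The lower bounds in statements 2 and 3 are Theorem 3.4. The one in statement 4 follows from Lemmas 3.12 and 3.1. ∎

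### 3.5. Beyond additive noise

Proposition 3.6 does not require an explicit optimal control. We apply it to the model described in [2, Section 4.2], where $N=K=D=1$ and
$$dX_t=(X_t+u_t)\,dt+X_t\circ dW_t,\qquad J(u)=\mathbb E\int_0^1(X_t^2+u_t^2)\,dt .$$
The equation means that $X=ZY$, with $Z_t=e^{t+W_t}$ and $Y_t=X_0+\int_0^tu_s/Z_s\,ds$. The initial value printed in [2] is $X_0=0$, for which $u=0$ has zero cost. We take $X_0\ne0$.

**Theorem 3.13.** *For this problem and every $H\ne1/2$, we have $\mathcal E_M\gtrsim M^{-\gamma(3+2H)}$. In particular, $\mathcal E_M\gtrsim M^{-7}$ for $H=1/4$.*

*Proof.* By homogeneity, let $X_0=1$. The functional $J:\mathcal A\to[0,\infty]$ is finite at $0$ and lower semicontinuous by Fatou's lemma. Also, $J(u)-\|u\|^2$ is convex and nonnegative. So there is a unique minimiser $u^*$, and $J(u)-J(u^*)\ge\|u-u^*\|^2$.

Let $X,Y$ correspond to $u^*$. Replacing $Y_t$ by $(\min_{s\le t}Y_s)^+$ increases neither $|Y|$ nor $|Y'|$. By uniqueness, $Y$ is nonincreasing with values in $[0,1]$. Perturbing $Y'$ by bounded progressive processes gives
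$$Y_t'=-\mathbb E\Big[\int_t^1(Z_r/Z_t)^2Y_r\,dr\,\Big|\,\mathcal F_t\Big]. \tag{3.12}$$
Thus $0\le-Y'_t\le\kappa_tY_t$, where $\kappa_t=\mathbb E[\int_t^1(Z_r/Z_t)^2dr\mid\mathcal F_t]$ is bounded in every $L^p(\mathbb P)$. It follows that $Y$ is Lipschitz in every $L^p(\mathbb P)$ and that $Y_1>0$.

Put $y=1-t$ and $\mu=\min(1,2H)>H$. Expanding (3.12) gives, in $L^2(\mathbb P)$,
$$u_t^*=Z_tY_t'=-X_t(y+2\theta_t)+O(y^{1+\mu}).$$
Here $\theta$ is the process in (3.2) for the kernel $g(t,r)=1-r$, which has $\nu=1$.

Replace $X_t$ by $\tilde X_t=Z_tY_{t(1-2\delta)}$, at a cost $O(\delta)$ in every $L^p(\mathbb P)$. By (3.6), $\xi=\xi_t^\delta$ is uncorrelated with $W_t$ and with $W_s$ for $s\le t(1-2\delta)$. Split $\theta_t$ into a multiple of $\xi$ and an orthogonal remainder. By joint Gaussianity, $\xi$ is independent of the pair formed by $\tilde X_t$ and this remainder. Hence
$$\mathbb E[\tilde X_t\xi]=0,\qquad\mathbb E[\tilde X_t\theta_t\xi]=\mathbb E[\tilde X_t]\,\mathbb E[\theta_t\xi],$$
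and therefore
$$\mathbb E[u_t^*\xi]=-2\,\mathbb E[X_t]\,\mathbb E[\theta_t\xi]+O(\delta y+y^{1+\mu}).$$

Take $b=1+H$ and $t=e^{-\delta\tau}$, so that $y\le\delta\tau$. The functions $F_\delta$ for $v=u^*$ are $O((1+\tau)^2)$. They converge to $-2\,\mathbb E[X_1]F$, with $F$ as in the proof of Theorem 3.4. Since $\mathbb E[X_1]>0$, Proposition 3.6 applies. ∎

## 4. Examples

### 4.1. Steering to the origin

Let $dX_t=u_t\,dt+dW_t$ in $\mathbb R^D$, with cost $\mathbb E[\int_0^1|u_t|^2dt+|X_1|^2]$. Then $g(t,r)=(2-t)^{-1}I$, so $\nu=0$ and $\beta=1+2H$. The gap is geometrically small at $H=1/2$, while $\mathcal E_M^{\rm lin}\asymp M^{-2}$ for every other $H$. With idle components,
$$\mathcal E_M^\infty\asymp\begin{cases}M^{-2-4H},&H\text{ rational},\ H\notin\{\frac12,\frac34\},\\ M^{-3-6H},&H\text{ irrational}.\end{cases}$$
The exponent is thus $10/3$ at $H=1/3$, but close to $5$ at nearby irrational values.

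For $H=1/6$ and $D=7$, no idle components are needed. Area-free controls have the exact rate $\mathcal E_M\asymp M^{-8/3}$, which beats every choice of signature controls that are affine in the noise.

### 4.2. Tracking fractional Brownian motion

Consider the scalar tracking problem used as a benchmark in [3, 10]. Up to normalisation, $dX_t=u_t\,dt-dW_t$ and the cost is $\mathbb E\int_0^1(X_t^2+\kappa u_t^2)\,dt$ with $\kappa>0$. Here $P(1)=0$ and $P'(1)=-1$, so $\nu=1$. For $H\ne1/2$,
$$M^{-\gamma(3+2H)}\lesssim\mathcal E_M\le\mathcal E_M^{\rm lin}\asymp M^{-2}.$$

A gap of $\varepsilon$ therefore requires a level that is at least a power of $1/\varepsilon$. The full truncated tensor then has at least $\exp(c\,\varepsilon^{-1/(\gamma(3+2H))})$ entries, whereas a power of $1/\varepsilon$ suffices at $H=1/2$. Keeping only the words with at most one noise letter reaches the same gap with $O(1/\varepsilon)$ coefficients. Whether nonlinear words improve the exponent $2$ in this one-dimensional problem remains open.
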